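# The Limit of Width in Norm-Controlled ReLU Auto-Encoders: Sharp Loss Asymptotics and a $d^{-1/3}$ Floor under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-tied ReLU auto-encoder with $2d$ rows of unit norm can copy $\mathbb R^d$ exactly. The dictionary learning analysis of [D] instead holds every row at a norm $c\ge 3/2$ and argues for a large width $n$. We determine how far width can lower the squared loss under this constraint. Let the data be any signal plus independent isotropic Gaussian noise, measure the loss in units of the noise energy, and let $c\ge c_0$ for a constant $c_0>1$. As $d\to\infty$ and $n/d\to\infty$, every network has loss at least $(1-o(1))\Psi$, where

$$\Psi=1-\max_{0<s\le 2\log(n/d)}\Big(1-\frac{c^2}{s}\Big)_+^2e^{-s^2/(2d)}.$$

The bound is asymptotically attained for pure noise. It is also attained for the incoherent, small-noise, 1-sparse model of [D] with $k=o(d^{2/3})$ items, $c\geq 3/2$ and $c^4=o(d)$. In these cases, for fixed $c$, the optimal loss first falls like $c^2/\log(n/d)$. It then stops at $\frac32(4c^4/d)^{1/3}$, a floor reached at $\log(n/d)\sim(c^2d/4)^{1/3}$.

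## 1 Introduction

Let $W\in\mathbb R^{n\times d}$ have rows $w_1,\dots,w_n$, and let $b\in\mathbb R^n$. The weight-tied ReLU auto-encoder with these parameters is

$$\hat x(x)=\sum_{i=1}^n w_i\,(\langle w_i,x\rangle+b_i)_+ .$$

**Overcompleteness.** With rows $\pm e_1,\dots,\pm e_d$ and zero biases, $\hat x(x)=x$ for all $x$. Thus an overcomplete network can have zero loss without learning anything. Max-norm regularization, $|w_i|\le c$, does not prevent this when $c\ge1$.

**Norm control.** The paper *Demystifying overcomplete nonlinear auto-encoders* [D] studies SGD under the equality constraint $|w_i|=c\ge3/2$. Its samples are noisy copies of $k$ dictionary items. Its analysis targets a network in which a neuron aligned with an item reconstructs that item, and it advocates large width, exponential in $d$ for Gaussian initialization. It also asks how the global minimum of the loss relates to the latent model. This raises two questions.

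- How much better than the dictionary network can any norm-controlled network reconstruct the data?
- Does unlimited width bring back the identity map, so that the constraint eventually has no effect?

**The limit of width.** For Gaussian noise in high dimension, we answer the first question with matching constants, in the settings listed in Theorem 1. The answer to the second is no, for every $c>1$.

The reason is as follows. A neuron of norm $c>1$ amplifies its own direction too much, so a network with small loss must rely on many neurons that rarely fire. Rare firing reduces the error caused by individual neurons, but it makes the output very sensitive to the length of the noise vector. The balance between these two errors gives the exponent $1/3$.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $z\sim N(0,I_d)$ and $\|h\|^2=E|h(z)|^2$. The variable $\xi$ is standard normal, with density $\varphi$ and tail $p(t)=\Pr(\xi>t)$. Logarithms are natural.

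| Model | Network | Analysis |
|---|---|---|
| $d$ (dimension) | $n$ (width) | $\Lambda=\log(n/d)$ |
| $\sigma$ (noise level) | $c$ (row norm) | $g=c^2$ |
| $k$, $\mu_j$ (dictionary) | $W,b$ | $s$ (squared threshold), $\beta$ (average gain) |

### 2.1 Norm-controlled networks

The normalized population loss is

$$R(W,b)=\frac{E|x-\hat x(x)|^2}{\sigma^2d}.$$

Let $R^*$ be its infimum over networks of width $n$ whose rows all have norm exactly $c$. Sending $b_i\to-\infty$ switches neuron $i$ off in $L^2$, so $R^*$ is nonincreasing in $n$.

### 2.2 Data models

We take $x=y+\sigma z$, where $\sigma>0$ and the signal $y$ is square integrable and independent of $z$. *Pure noise* means $y=0$.

In the *dictionary model*, $y$ is uniform on unit vectors $\mu_1,\dots,\mu_k$, where

$$k\ge2,\qquad \max_{i\ne j}|\langle\mu_i,\mu_j\rangle|\le\frac1{8k},\qquad \sigma\sqrt d\le\frac1{6k}.$$

This is the Gaussian version of the model of [D]. Proposition 1 covers the bounded noise assumed there.

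The *dictionary network* has $k$ live neurons, with $w_j=c\mu_j$ and $b_j=1/c-c$. These are the biases used in the analysis of [D] when the rows are aligned with the items.

## 3 Main results

For $n>d$, define

$$P_d(s)=1-\Big(1-\frac{g}{s}\Big)_+^2e^{-s^2/(2d)},\qquad \Psi=\Psi(n,d,c)=\min_{0<s\le2\Lambda}P_d(s).$$

**Theorem 1.** *Fix $c_0>1$. Let $d\to\infty$ and $n/d\to\infty$, with $c\ge c_0$ varying arbitrarily.*

*(a) For every signal and noise level, every network of width $n$ whose rows have norm at least $c$ satisfies $R\ge(1-o(1))\Psi$. The error term is uniform over data and networks. The bound also holds if a decoder bias is added.*

*(b) For pure noise, $R^*=(1+o(1))\Psi$.*

*(c) In the dictionary model with $k=o(d^{2/3})$, $c\ge3/2$ and $c^4=o(d)$, we have $R^*=(1+o(1))\Psi$, while the dictionary network has $R=1+o(1)$.*

**Corollary 1 (The two regimes).** *In case (b) or (c), suppose $c^4=o(d)$, and put $\Lambda_*=(c^2d/4)^{1/3}$.*

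- *If $\Lambda=o(\Lambda_*)$, then $R^*\sim1-\big(1-\frac{c^2}{2\Lambda}\big)_+^2$.*
- *If $\min(\Lambda/\Lambda_*,1)\to\alpha\in(0,1]$, then $R^*\sim\big(\frac1\alpha+\frac{\alpha^2}2\big)(4c^4/d)^{1/3}$.*

*In particular, $R^*\sim\frac32(4c^4/d)^{1/3}$ whenever $n\ge de^{\Lambda_*}$.*

**Corollary 2 (All sizes).** *For each $c_0>1$ there is $a_0>0$ such that, for all $n,d\ge1$, all $c\ge c_0$ and every signal, every network with rows of norm at least $c$ satisfies*

$$R\ge a_0\min\Big\{1,\ \frac{c^2}{\log(2+n/d)}+\Big(\frac{c^4}{d}\Big)^{1/3}\Big\}.$$

**Proposition 1 (Bounded noise).** *Let all rows have norm exactly $c\ge1$. Conditioning $z$ on $|z|\le\varrho$, for any $\varrho\ge\sqrt d+\sqrt{8\log(nc^2d)}$, changes $\sqrt R$ by at most $6/d$. Hence Theorem 1 also holds for this truncated noise, for rows of norm exactly $c$.*

For small $\sigma$, the truncated noise is isotropic and obeys the norm bound of [D].

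**Interpretation.** In case (c), the dictionary network is within a factor $1+o(1)$ of optimal exactly when $c^2\ge(2-o(1))\log(n/d)$. For fixed $c$, reducing its loss to a small fraction $\varepsilon$ takes width $d\,e^{(1+o(1))c^2/\varepsilon}$, as long as $\varepsilon\to0$ with $\varepsilon d^{1/3}\to\infty$. The exponential width that [D] uses for Gaussian initialization lies far inside the floor regime. There the dictionary network is suboptimal by a factor asymptotic to $\frac23(d/(4c^4))^{1/3}$, and no algorithm at any width can gain more.

**The sparsity of the code.** Let $\mathsf N$ count the active neurons. For rows of norm exactly $c$, inequality (2) below gives

$$\Big|\frac{c^2\,E\mathsf N}{d}-1\Big|\le\sqrt R .$$

So when $\Psi\to0$ in case (b) or (c), every near-optimal network activates $(1+o(1))d/c^2$ neurons on average, even though the latent code in (c) is 1-sparse.

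These results concern the value of the loss and the size of the code. They do not say whether exact minimizers contain the dictionary among their rows, or how fast SGD converges.

## 4 Related works

We take the architecture, constraint and data model from [D], but do not use its convergence theorem. Rangamani et al. (2017) and Nguyen et al. (2018) analyze tied ReLU auto-encoders near the true dictionary. Konda et al. (2014) observed that negative biases conflict with accurate reconstruction. None of these works determines the minimum loss of a wide network.

**Fundamental limits of shallow auto-encoders.** The closest work is Shevchenko et al. (2023). They find the optimal Gaussian risk when $n$ is proportional to $d$, for odd activations, no biases and a free decoder. Their optimum decays like $d/n$, and we follow them in using Hermite expansions. Nguyen et al. (2019) obtain error $O(d/n)$ for random tied ReLU networks with an output factor $1/n$, which amounts to using short rows. P.-M. Nguyen (2021) studies the corresponding mean-field training dynamics. Theorem 1 shows that this decay is lost once the rows have norm at least a constant $c_0>1$, even with trainable biases.

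Recent bounds for other architectures include Basu Roy Chowdhury and Weiner (2026), for a linear bottleneck followed by a power activation, and Medina and Lam (2026), for maps with constrained Jacobians. We know of no published lower bound for the present model that survives unlimited width.

**Tools.** The link between gain and the number of active neurons is Stein's identity, as used for the lasso by Zou et al. (2007). We also use Gaussian noise stability (O'Donnell, 2014) and the formulas of Plackett (1954) and Price (1958). Bounding a positive kernel by its diagonal is familiar from the Welch bound. The construction is random sampling in the manner of Maurey and Barron.

## 5 Analysis

Condition on $y$, and set

$$g_i=|w_i|^2\ge g,\qquad u_i=\frac{w_i}{|w_i|},\qquad t_i=-\frac{\langle w_i,y\rangle+b_i}{\sigma|w_i|}.$$

Then $\hat x=\sigma f(z)$, where

$$f(z)=\sum_{i=1}^n g_iu_i(\langle u_i,z\rangle-t_i)_+ . \tag{1}$$

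Define $r=r(f)=d^{-1}\min_{v\in\mathbb R^d}\|f-z-v\|^2$. With or without a decoder bias, $R\ge E_y\,r(f)$. It therefore suffices to bound $r$ from below, uniformly over functions of the form (1).

Put $p_i=p(t_i)$ and $\rho_{ij}=\langle u_i,u_j\rangle$. For $A\subseteq[n]$, let $f_A$ be the part of (1) indexed by $A$, and let $\beta_A=d^{-1}\sum_{i\in A}g_ip_i$. Write $\beta=\beta_{[n]}$.

Let $f^{(l)}$ be the Hermite component of $f$ of degree $l$. By Stein's identity, $f^{(1)}(z)=Jz$, where $J=E\nabla f=\sum_i g_ip_iu_iu_i^T$. Since $\operatorname{tr}J=d\beta$,

$$dr=\|J-I\|_F^2+\sum_{l\ge2}\|f^{(l)}\|^2\ \ge\ d(1-\beta)^2+\sum_{l\ge2}\|f^{(l)}\|^2. \tag{2}$$

The proof shows that the loss is governed by

$$Q_d(\beta,s)=(1-\beta)^2+\frac{2g\beta}{s}+\beta^2\big(e^{s^2/(2d)}-1\big),$$

whose minimum over $\beta\ge0$ is $P_d(s)$. The three terms are the error in the average gain, the error of individual neurons, and the radial error.

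### 5.1 Part I: Neurons with low thresholds

The first lemma is where $c_0>1$ is essential.

**Lemma 1.** *There is $K=K(c_0)$ such that, for every $T\ge1$, the set $A=\{i:t_i\le\sqrt T\}$ satisfies $\beta_A\le KTr/g$.*

### 5.2 Part II: Two errors that cannot be cancelled

For $0<\kappa\le1/2$, define

$$H(h)=\sum_{l\ge2}\pi_l\|h^{(l)}\|^2,\qquad \pi_l=l(l-1)\int_{1-\kappa}^1(1-\theta)\theta^{l-2}\,d\theta .$$

We have $0\le\pi_l\le\min(1,l^2\kappa^2/2)$. Thus $\sqrt H$ is a seminorm that gives little weight to low degrees.

**Lemma 2 (Error of individual neurons).** *For $T\ge1$,*

$$\chi\sum_{i:\,t_i>\sqrt T}\frac{2g_i^2p_i}{t_i^2}\le\Big(\sqrt{H(f)}+\kappa^{3/4}\|J\|_F\Big)^2+4\kappa^{3/2}\|J\|_F^2,$$

*where $\chi=(1-\kappa/2)^{3/2}\frac2{\sqrt\pi}\int_0^{\kappa T/4}\sqrt v\,e^{-v}dv$. In particular, $\chi\to1$ if $\kappa\to0$ and $\kappa T\to\infty$.*

Let $\mathrm{He}_l$ be the monic Hermite polynomial of degree $l$.

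**Lemma 3 (Radial error).** *For $j\ge1$,*

$$\|f^{(2j+1)}\|^2\ge\frac{\big(\sum_ig_i\,E[\mathrm{He}_{2j}(\xi)1_{\{\xi>t_i\}}]\big)^2}{2^jj!\;d(d+2)\cdots(d+2j)}.$$

Lemma 2 concerns high degrees and Lemma 3 will be used for bounded degrees. This is why the two errors add.

### 5.3 Part III: A matching construction

**Lemma 4.** *Let $d\ge7$, $D=d-6$ and $s>0$. Let $f$ consist of $m$ neurons with $g_i=g$, $t_i=\sqrt s$ and independent uniform directions. With $\beta=gmp(\sqrt s)/d$ and $\gamma=(1+1/s)^2(d/D)^{3/2}$,*

$$\frac1dE_u\|f-z\|^2\le(1-\beta)^2+\frac{2g\beta}s+\gamma\beta^2\big(e^{s^2/(2D)}-1\big).$$

## 6 Open problems

Our lower bound is not uniform as $c\downarrow1$. The identity network scaled to row norm $c$ has loss $(c^2-1)^2$ on pure noise, so a crossover must occur, and its shape is unknown. The radial term depends on the fluctuations of $|z|$, so other isotropic noises may have a different floor. The lower bound allows any signal, but we have not matched it for dictionary codes with several active items. Finally, we do not know whether SGD reaches $\Psi$.

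## References

- [D] *Demystifying overcomplete nonlinear auto-encoders: fast SGD convergence towards sparse representation from random initialization.* Manuscript.
- M. Basu Roy Chowdhury, E. M. Weiner (2026). Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.
- Z. W. Birnbaum (1942). An inequality for Mill's ratio. *Ann. Math. Statist.* 13.
- K. Konda, R. Memisevic, D. Krueger (2014). Zero-bias autoencoders and the benefits of co-adapting features. arXiv:1402.3337.
- P. Medina, H. P. G. Lam (2026). Sharp reconstruction bounds for autoencoders using the same forward map. arXiv:2609.20333.
- P.-M. Nguyen (2021). Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373.
- T. V. Nguyen, R. K. W. Wong, C. Hegde (2018). Autoencoders learn generative linear models. arXiv:1806.00572.
- T. V. Nguyen, R. K. W. Wong, C. Hegde (2019). Benefits of jointly training autoencoders. arXiv:1911.11983.
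- R. O'Donnell (2014). *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press.
- R. L. Plackett (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- R. Price (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.
- A. Rangamani et al. (2017). Sparse coding and autoencoders. arXiv:1708.03735.
- A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.
- H. Zou, T. Hastie, R. Tibshirani (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.

## 7 Appendix

The elementary facts (7)–(10) and Lemma 5 are collected in Section 7.4.

**Proof of Theorem 1(a).** Suppose that, for some $\varepsilon\in(0,1)$, there is a sequence of parameters and functions (1) with $r\le(1-\varepsilon)\Psi$. Since $\Psi\le1$, (2) gives

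$$\varepsilon/2\le\beta\le2,\qquad \|J\|_F\le2\sqrt d .$$

Lemma 1, with $T$ so large that $A=[n]$, shows that $r>0$. By Lemma 5(iii), $\omega:=r/g\to0$. Choose

$$T=\omega^{-7/8},\qquad \kappa=\omega^{3/4}.$$

Then $\kappa\to0$, $\kappa T\to\infty$, and $\kappa^{3/2}=\omega^{9/8}=o(r)$. Since $H(f)\le dr$, Lemma 2 yields

$$\Sigma:=\frac1d\sum_{t_i>\sqrt T}\frac{2g_i^2p_i}{t_i^2}\le\frac{H(f)}d+o(r). \tag{3}$$

In particular, $\Sigma$ is bounded.

*Step 1: locating the thresholds.* By Lemma 1, the neurons with $t_i\le\sqrt T$ contribute at most $K\omega^{1/8}=o(1)$ to $\beta$.

Let $S=2\Lambda+2\sqrt\Lambda$ and $U=\{i:t_i>\max(\sqrt T,\sqrt S)\}$. For $i\in U$, (7) gives $t_i^2p_i\le t_i\varphi(t_i)\le\sqrt S e^{-S/2}$. By Cauchy–Schwarz,

$$\beta_U^2\le\frac\Sigma2\cdot\frac1d\sum_{i\in U}t_i^2p_i\le\frac\Sigma2\,\sqrt S\,e^{-\sqrt\Lambda}\to0 .$$

Hence $M=\{i:\sqrt T<t_i\le\sqrt S\}$ satisfies $\beta_M=(1-o(1))\beta$. Let $s$ be the average of $t_i^2$ over $M$, with weights proportional to $g_ip_i$. Then $T\le s\le S$. Jensen's inequality and $g_i\ge g$ give

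$$\Sigma\ge(1-o(1))\,\frac{2g\beta}{s}. \tag{4}$$

*Step 2: the radial error.* Fix $j\ge1$. The polynomial $\mathrm{He}_{2j}$ is bounded below by a constant $-C_j$. Also, $\inf_{v\ge t}\mathrm{He}_{2j}(v)\ge(1-o(1))t^{2j}$ uniformly for $t\ge\sqrt T$. By Jensen's inequality and $s\to\infty$,

$$\frac1d\sum_ig_iE[\mathrm{He}_{2j}(\xi)1_{\{\xi>t_i\}}]\ge(1-o(1))\beta_Ms^j-C_j\beta=(1-o(1))\beta s^j .$$

With $X=s^2/(2d)$, Lemma 3 gives

$$\frac1d\|f^{(2j+1)}\|^2\ge(1-o(1))\,\beta^2\frac{X^j}{j!}. \tag{5}$$

The case $j=1$, together with $r\le1$ and $\beta\ge\varepsilon/2$, shows that $X$ is bounded. We can therefore fix $j_0$ such that $\sum_{j=1}^{j_0}X^j/j!\ge(1-\varepsilon/2)(e^X-1)$ along the whole sequence.

*Step 3: adding the errors.* By (2),

$$r\ge(1-\beta)^2+\frac{H(f)}d+\frac1d\sum_{j=1}^{j_0}(1-\pi_{2j+1})\|f^{(2j+1)}\|^2 .$$

Here $\pi_{2j+1}\to0$ for each fixed $j$. Inserting (3)–(5) and using Lemma 5(i),

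$$(1+o(1))\,r\ge(1-\varepsilon/2)\,Q_d(\beta,s)\ge(1-\varepsilon/2)P_d(s).$$

Put $a=1+\Lambda^{-1/2}$. Then $s/a\le2\Lambda$, so Lemma 5(ii) gives $\Psi\le P_d(s/a)\le aP_d(s)$. Thus $r\ge(1-\varepsilon/2-o(1))\Psi$, a contradiction. ∎

**Proof of Theorem 1(b).** Only the upper bound remains. If $\Psi=1$, switch all neurons off. Otherwise let $s_0\in(g,2\Lambda]$ minimize $P_d$. Then $g/s_0\le P_d(s_0)=\Psi$, so $s_0\ge g/\Psi\to\infty$ by Lemma 5(iii).

Put $a=1+\Lambda^{-1/2}$, $s=s_0/a$ and $p=p(\sqrt s)$. For large $\Lambda$ we have $s\le2\Lambda-\sqrt\Lambda$, and (7) gives

$$p\ge\frac{e^{-\Lambda+\sqrt\Lambda/2}}{\sqrt{2\pi}\,(1+\sqrt{2\Lambda})}\ge\frac dn .$$

Let $D=d-6$, $\beta^*=(1-g/s)_+e^{-s^2/(2D)}$ and $m=\lfloor\beta^*d/(gp)\rfloor$. Then $m\le n$. If $\beta^*>0$, then $gp\le sp\le1$. In all cases, therefore, $\beta=gmp/d$ lies in $[\beta^*-1/d,\beta^*]$.

Use the $m$ neurons of Lemma 4 and switch off the rest. By Lemmas 4 and 5,

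$$R^*\le\gamma\,Q_D(\beta^*,s)+\frac2d=\gamma P_D(s)+\frac2d\le\gamma\,\frac dD\,a\,\Psi+\frac2d .$$

We have $\gamma\to1$, and $\Psi\ge\frac12(2d)^{-1/3}$ by Lemma 5(iii). The right side is therefore $(1+o(1))\Psi$. ∎

**Proof of Theorem 1(c).** Let $V$ be the span of the items. By incoherence it has dimension $k$. Write $z_V$ for the projection of $z$ on $V$, and $\xi_i=\langle\mu_i,z\rangle$. Given $y=\mu_j$, the $V$-component of $(\hat x-x)/\sigma$ for the dictionary network is

$$-z_V+\mu_j\,\frac{(1+g\sigma\xi_j)_+-1}{\sigma}+g\sum_{i\ne j}\mu_i\Big(\xi_i-\frac{1-1/g-\langle\mu_i,\mu_j\rangle}{\sigma}\Big)_+ .$$

The first term has $L^2$ norm $\sqrt k$, and the second has norm at most $g$. In the third, each threshold is at least $(5/9-1/16)/\sigma\ge2k$. By (8), that term also has norm at most $g$.

The squared error in $V$ is thus at most $(\sqrt k+2g)^2$. By Lemma 5(iii) and the assumptions on $k$ and $c$, this is $o(d\Psi)$. The dictionary network has squared error $d-k$ in $V^\perp$, so its loss is $1+o(1)$.

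Now add $n-k$ neurons with rows in $V^\perp$. They see only pure noise in dimension $d-k$, and their output lies in $V^\perp$. By part (b),

$$R^*\le o(\Psi)+(1+o(1))\,\Psi(n-k,d-k,c).$$

Since $(n-k)/(d-k)\ge n/d$, Lemma 5(ii) gives $\Psi(n-k,d-k,c)\le\frac d{d-k}\Psi$. Part (a) supplies the matching lower bound. ∎

**Proof of Corollary 1.** Let $\psi(v)=1-(1-v)_+^2$. Then

$$\psi\Big(\frac g{2\Lambda}\Big)\le\Psi\le\psi\Big(\frac g{2\Lambda}\Big)+\frac{2\Lambda^2}d .$$

If $\Lambda=o(\Lambda_*)$ and $g^2=o(d)$, the last term is $o(\min(1,g/\Lambda))$. This proves the first claim.

In the second case, $\Psi\to0$ by Lemma 5(iii). At the minimizer, both $g/s$ and $s^2/d$ therefore tend to zero, and $P_d(s)\sim2g/s+s^2/(2d)$. This expression is also an upper bound for $P_d(s)$ at every $s$. At $s=2v\Lambda_*$ it equals $(1/v+v^2/2)(4g^2/d)^{1/3}$, which decreases for $v\le1$ and increases for $v\ge1$. ∎

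**Proof of Corollary 2.** By the proof of Theorem 1(a), there is an integer $N=N(c_0)\ge2$ such that $r\ge\Psi/2$ whenever $d\ge N$ and $n\ge Nd$.

Given any $f$ of the form (1), place $N$ copies of it on orthogonal blocks of $\mathbb R^{Nd}$. This preserves $r$. Add switched-off neurons to reach width $N\max(n,Nd)$. We obtain $r\ge\frac12\Psi(N\max(n,Nd),Nd,c)$, and Lemma 5(iii) finishes the proof. ∎

**Proof of Proposition 1.** Let $z'=z$ if $|z|\le\varrho$. Otherwise let $z'$ be an independent draw from the truncated law. Then $z'$ has the truncated law.

Gaussian concentration gives $\Pr(|z|>\varrho)\le e^{-(\varrho-\sqrt d)^2/2}\le(nc^2d)^{-4}$. By Cauchy–Schwarz,

$$E|z-z'|^2\le4E\big[|z|^21_{\{|z|>\varrho\}}\big]\le8d\,(nc^2d)^{-2}.$$

For each $y$, the map $z\mapsto(\hat x-x)/\sigma$ is $2nc^2$-Lipschitz. So $\sqrt R$ changes by at most $2\sqrt8/d\le6/d$, which is $o(\sqrt\Psi)$. ∎

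### 7.1 Part I: Neurons with low thresholds

For $0\le\theta<1$, let $z_\theta=\theta z+\sqrt{1-\theta^2}\,\tilde z$, where $\tilde z$ is an independent copy of $z$. For Lipschitz vector fields $h$ and $\tilde h$, the Hermite expansion gives

$$B_\theta(h,\tilde h):=E\big\langle\nabla h(z),\nabla\tilde h(z_\theta)\big\rangle_F=\sum_{l\ge1}l\theta^{l-1}E\langle h^{(l)},\tilde h^{(l)}\rangle .$$

This form is positive semidefinite. Since $l\theta^{l-1}\le1/(1-\theta)$, we have $B_\theta(f-z,f-z)\le dr/(1-\theta)$.

Let $\Pi_\rho(t,t')=\Pr(\xi>t,\xi'>t')$ for standard normals with correlation $\rho$. Then

$$B_\theta(f_A,f_{A'})=\sum_{i\in A,\,j\in A'}g_ig_j\,\rho_{ij}^2\,\Pi_{\theta\rho_{ij}}(t_i,t_j). \tag{6}$$

Because the weights are tied, every term in (6) is nonnegative.

**Proof of Lemma 1.** Put $\eta=(1-1/c_0)^2/4$ and $\theta=1-\eta/T$. For $0\le\rho<1$, (9) gives $\varphi_\rho(t,t)\le\varphi(t)/\sqrt{2\pi(1-\rho)}$. For $t\le\sqrt T$, it follows from (7) and (10) that

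$$p(t)-\Pi_\theta(t,t)=\int_\theta^1\varphi_\rho(t,t)\,d\rho\le\varphi(t)\sqrt{1-\theta}\le2\sqrt\eta\,p(t).$$

Thus $\Pi_\theta(t_i,t_i)\ge p_i/c_0$ for $i\in A$. Let $Y=B_\theta(f_A,f_A)$. Keeping only the diagonal terms in (6),

$$Y\ge\frac g{c_0}\,d\beta_A\ge c_0\,d\beta_A .$$

On the other hand, $B_\theta(f_A,z)=d\beta_A$. Nonnegativity of the terms in (6) and Cauchy–Schwarz give

$$Y\le B_\theta(f_A,f)=d\beta_A+B_\theta(f_A,f-z)\le\frac Y{c_0}+\sqrt{Y\,drT/\eta}.$$

Hence $Y\le drT/(4\eta^2)$, and $\beta_A\le c_0Y/(gd)\le\frac{c_0}{4\eta^2}\,Tr/g$. ∎

### 7.2 Part II: Two errors that cannot be cancelled

**Proof of Lemma 2.** By the definition of $H$, (6) and (10),

$$H(f_A)=\int_{1-\kappa}^1(1-\theta)\,\partial_\theta B_\theta(f_A,f_A)\,d\theta=\sum_{i,j\in A}g_ig_j\rho_{ij}^3\int_{1-\kappa}^1(1-\theta)\,\varphi_{\theta\rho_{ij}}(t_i,t_j)\,d\theta .$$

We will use

$$\|J\|_F^2=\sum_{i,j}g_ig_j\rho_{ij}^2p_ip_j,\qquad \int_{1-\kappa}^1\sqrt{1-\theta}\,d\theta=\tfrac23\kappa^{3/2}.$$

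Let $A_-=\{i:t_i<0\}$, and let $A_+$ be its complement.

*Negative thresholds.* For $i,j\in A_-$ we have $p_ip_j\ge1/4$. Therefore

$$\varphi_{\theta\rho_{ij}}(t_i,t_j)\le\frac1{2\pi\sqrt{1-\theta}}\le\frac{p_ip_j}{\sqrt{1-\theta}},$$

and $H(f_{A_-})\le\kappa^{3/2}\|J\|_F^2$.

*Negatively correlated pairs in $A_+$.* Let $t,t'\ge0$, $\rho<0$ and $v=\theta|\rho|$. Using $1/(1-v^2)\ge1+v^2$ in (9), and then (7),

$$\varphi_{-v}(t,t')\le\frac{p(t)p(t')}{\sqrt{1-\theta}}\,(1+t+t'+tt')\,e^{-v^2(t^2+t'^2)/2-vtt'}.$$

The product of the last two factors, multiplied by $v$, is at most $1+2e^{-1/2}+e^{-1}<3$. Since $|\rho|\le2v$,

$$|\rho|^3\varphi_{\theta\rho}(t,t')\le\frac{6\rho^2p(t)p(t')}{\sqrt{1-\theta}} .$$

So the negative terms of $H(f_{A_+})$ have total magnitude at most $4\kappa^{3/2}\|J\|_F^2$.

*Diagonal terms.* Let $t>\sqrt T$, and substitute $v=1-\theta$. For $v\le\kappa$ we have $\frac1{2-v}\le\frac12+\frac v{2(2-\kappa)}$. Thus

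$$\int_{1-\kappa}^1(1-\theta)\varphi_\theta(t,t)\,d\theta\ge\frac{\varphi(t)}{2\sqrt\pi}\int_0^\kappa\sqrt v\,e^{-t^2v/(2(2-\kappa))}\,dv\ge\chi\,\frac{2\varphi(t)}{t^3}\ge\chi\,\frac{2p(t)}{t^2}.$$

Discarding all other nonnegative terms gives

$$H(f_{A_+})\ge\chi\sum_{t_i>\sqrt T}\frac{2g_i^2p_i}{t_i^2}-4\kappa^{3/2}\|J\|_F^2 .$$

The lemma now follows from $\sqrt{H(f_{A_+})}\le\sqrt{H(f)}+\sqrt{H(f_{A_-})}$. ∎

**Proof of Lemma 3.** Let $\phi$ be the density of $z$, and set $V_j=-\phi^{-1}\nabla\Delta^j\phi$. Each coordinate of $V_j$ is a combination of Hermite polynomials of degree exactly $2j+1$.

For a homogeneous polynomial $q$, orthogonality of Hermite polynomials gives $\|\phi^{-1}q(\partial)\phi\|^2=q(\partial)q$. Apply this to the coordinates of $z|z|^{2j}$:

$$\|V_j\|^2=\Delta^j\operatorname{div}\big(z|z|^{2j}\big)=(d+2j)\,\Delta^j|z|^{2j}=2^jj!\;d(d+2)\cdots(d+2j).$$

Integration by parts gives

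$$E\langle f,V_j\rangle=\int(\operatorname{div}f)\,\Delta^j\phi=\sum_ig_i\int_{\langle u_i,z\rangle>t_i}\Delta^j\phi=\sum_ig_i\int_{t_i}^\infty\varphi^{(2j)} .$$

For the last equality, rotate $u_i$ to $e_1$. Every term containing a derivative in another coordinate then integrates to zero. Finally, $\varphi^{(2j)}=\mathrm{He}_{2j}\,\varphi$ and $E\langle f,V_j\rangle=E\langle f^{(2j+1)},V_j\rangle$, so Cauchy–Schwarz completes the proof. ∎

### 7.3 Part III: A matching construction

**Proof of Lemma 4.** Put $t=\sqrt s$ and $p=p(t)$. Let $G(v)=E(\xi-t)_+(\xi'-t)_+$ for standard normals with correlation $v$. Let $\rho$ be the inner product of two independent uniform unit vectors. Expanding the square,

$$E_u\|f-z\|^2=d-2gmp+mg^2G(1)+m(m-1)g^2E[\rho\,G(\rho)].$$

By (8), $G(1)\le2p/s$. It remains to bound $E[\rho\,G(\rho)]$.

By (10), $G'(0)=p^2$ and $G''(v)=\varphi_v$, where we abbreviate $\varphi_v=\varphi_v(t,t)$. The law of $\rho$ is symmetric and $E\rho^2=1/d$. Taylor's formula therefore gives

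$$E[\rho\,G(\rho)]=\frac{p^2}d+\frac12E\Big[|\rho|\int_0^{|\rho|}(|\rho|-v)(\varphi_v-\varphi_{-v})\,dv\Big].$$

For $0\le v<1$, (9) gives

$$\varphi_v\le\frac{\varphi(t)^2e^{sv}}{\sqrt{1-v^2}},\qquad 1-\frac{\varphi_{-v}}{\varphi_v}=1-e^{-2sv/(1-v^2)}\le\frac{1-e^{-2sv}}{1-v^2}.$$

Hence $\varphi_v-\varphi_{-v}\le2\varphi(t)^2(1-v^2)^{-3/2}\sinh(sv)$. Integrating,

$$E[\rho\,G(\rho)]\le\frac{p^2}d+\frac{\varphi(t)^2}{s^2}E\Big[(1-\rho^2)^{-3/2}\rho\,(\sinh s\rho-s\rho)\Big].$$

The density of $\rho$ is at most $\sqrt{d/(2\pi)}\,(1-\rho^2)^{(d-3)/2}$, and $(1-\rho^2)^{D/2}\le e^{-D\rho^2/2}$. So the last expectation is at most

$$\sqrt{\frac d{2\pi}}\int_{\mathbb R}e^{-D\rho^2/2}\rho\,(\sinh s\rho-s\rho)\,d\rho=\sqrt{\frac dD}\;\frac sD\big(e^{s^2/(2D)}-1\big).$$

By (7), $\varphi(t)^2\le s(1+1/s)^2p^2$. We conclude that

$$E[\rho\,G(\rho)]\le\frac{p^2}d\Big(1+\gamma\big(e^{s^2/(2D)}-1\big)\Big).$$

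Substituting this bound and using $m(m-1)\le m^2$ proves the lemma. ∎

### 7.4 Technical lemmas

For $t>0$, the Mills ratio bounds state that $t\le\varphi(t)/p(t)\le(t+\sqrt{t^2+4})/2$. The upper bound is due to Birnbaum (1942). Together with $\varphi(t)\le1/2\le p(t)$ for $t\le0$, they give

$$t\,p(t)\le\varphi(t)\le(t+1/t)\,p(t)\quad(t>0),\qquad \varphi(t)\le(1+t_+)\,p(t)\quad(t\in\mathbb R). \tag{7}$$

For $t>0$ and $v\ge0$ we have $p(t+v)\le p(t)e^{-tv}$. Hence

$$E(\xi-t)_+^2=\int_0^\infty2v\,p(t+v)\,dv\le\frac{2p(t)}{t^2}. \tag{8}$$

The bivariate normal density is

$$\varphi_\rho(t,t')=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{t^2-2\rho tt'+t'^2}{2(1-\rho^2)}\Big). \tag{9}$$

For $|\rho|<1$, the formulas of Plackett and Price state that

$$\partial_\rho\Pi_\rho(t,t')=\varphi_\rho(t,t'),\qquad \partial_\rho E(\xi-t)_+(\xi'-t')_+=\Pi_\rho(t,t'). \tag{10}$$

**Lemma 5.** *Let $s>0$ and $a\ge1$, and allow the subscript of $P$ and $Q$ to be any positive real.*

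*(i) $P_d(s)=\min_{\beta\ge0}Q_d(\beta,s)$, and the minimum is attained at $\beta=(1-g/s)_+e^{-s^2/(2d)}$.*

*(ii) $P_d(s/a)\le aP_d(s)$ and $P_{d/a}(s)\le aP_d(s)$.*

*(iii) The value $\Psi$ satisfies*

$$\frac12\min\Big\{1,\ \max\Big(\frac g{2\Lambda},\Big(\frac{g^2}{2d}\Big)^{1/3}\Big)\Big\}\le\Psi\le\frac g\Lambda+\frac32\Big(\frac{4g^2}d\Big)^{1/3}.$$

*Proof.* Put $X=s^2/(2d)$. Part (i) follows from $Q_d=1-2\beta(1-g/s)+\beta^2e^X$.

For (ii), write $P_d(s)=1-e^{-X}+\psi(g/s)e^{-X}$, where $\psi(v)=1-(1-v)_+^2$. The function $\psi$ is concave on $[0,\infty)$ and vanishes at zero, so $\psi(av)\le a\psi(v)$. Therefore

$$P_d(s/a)\le1-e^{-X}+\psi(ag/s)e^{-X}\le aP_d(s).$$

Also, $P_{d/a}(s)\le1-(1-P_d(s))^a\le aP_d(s)$.

For the upper bound in (iii), use $P_d(s)\le2g/s+X$ at $s=\min\{2\Lambda,(2gd)^{1/3}\}$. For the lower bound,

$$P_d(s)\ge\max\{\psi(g/s),\,1-e^{-X}\}\ge\tfrac12\min\{1,\max(g/s,X)\}.$$

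It remains to note that $g/s\ge g/(2\Lambda)$ and $\max(g/s,X)\ge(g/s)^{2/3}X^{1/3}=(g^2/(2d))^{1/3}$. ∎
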